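# The Cost of Aggregation in Bellman-Based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Pinon, Jungers and Delvenne showed that a Bayesian learner driven by the Bellman equation can need $2^{K-1}$ attempts on an aggregation of $K$ independent SAT instances. We study how far this bound can be raised. Suppose that each sub-problem has a unique solution, has a monotonic prior containing its optimal value function, and is always solved within $T$ attempts. We construct such priors, meeting all the assumptions of the earlier theorem, for which the aggregation takes $2^{\Omega(KT)}$ attempts. We also prove that $K^{KT}$ attempts always suffice, so the worst case is $2^{\Theta(T)}$ for every fixed $K\ge2$. Even two sub-problems that each take at most four attempts on average can together take time exponential in the number of variables. The results extend to Hindsight Experience Replay.

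## 1 Introduction

A general-purpose solver is often handed several unrelated tasks in one package, such as a theorem whose proof needs independent lemmas. A solver that learns from its failures should then pay roughly the sum of the individual costs.

Pinon et al. (2025) proved that a resolution-based SAT solver does so, and that a natural Reinforcement Learning (RL) algorithm does not. Their algorithm samples assignments from a prior over value functions and discards the functions that violate the Bellman equation. On $K$ aggregated sub-problems, it can need $2^{K-1}$ attempts.

This bound says nothing about two sub-problems, and it ignores how hard each one is. Its mechanism is that the learner tries every combination of guesses. One would therefore expect sub-problems of costs $T_1,\dots,T_K$ to cost about $T_1\cdots T_K$ together. Aggregating a bounded number of easy problems would then be harmless.

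We show that this expectation is false: the cost can be exponential in the *sum* of the individual costs. Failed attempts make the posterior correlated across sub-problems. The sampling rule then carries information from one sub-problem to the other, and this can coordinate them so that each attempt refutes almost nothing.

**Related work.** Sun et al. (2019) separate model-free from model-based RL when the dynamics are unknown. We use the known-dynamics model of Pinon et al. (2025), for which we know of no published improvement on $2^{K-1}$.

Our combinatorial ingredients have precedents. Erdős et al. (1971) showed that Ramsey numbers sharply bound the independence numbers of graph products. Alon et al. (2020) and Ghazi et al. (2021) used Ramsey's theorem and random constructions to bound the threshold dimension of composed hypothesis classes. The latter obtain $2^{\Omega(Kd)}$ and $2^{O(Kd\log K)}$ for $K$ classes of dimension $d$. Li et al. (2022) apply Ramsey's theorem to the eluder dimension. Our Ramsey upper bound and our use of a random two-coloring adapt these ideas.

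Those constructions provide a long sequence of examples that an adversary may choose. Here the learner chooses its own attempts at random, starting from a product prior. Our main work is to make it produce a bad sequence with high probability.

**Contributions.**

- A lower bound of $2^{\Omega(KT)}$ for sub-problems that are each always solved within $T$ attempts.
- Two sub-problems of constant expected cost whose aggregation, on $n$ variables, costs $2^{\Omega(n)}$.
- An upper bound of $K^{KT}$, and the exact worst case $T^K$ when sampling is replaced by a depth-first rule.

**Outline.** Section 2 fixes notation. Section 3 states the bounds for value functions, and Section 4 transfers them to Hindsight Experience Replay (HER). Section 5 discusses their scope. Appendix A proves the lower bounds and Appendix B the upper bounds.

## 2 Preliminaries

Partial assignments are binary words, and juxtaposition denotes concatenation. A *tree* is a finite, nonempty, prefix-closed set of words. Its *leaves* are its maximal words, and they determine it.

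A word $x$ *hits* a tree $v$ if some leaf of $v$ is a prefix of $x$. It *avoids* $v$ if $x\notin v$ and $x$ does not hit $v$. Equivalently, $x$ leaves $v$ at a node whose other child lies in $v$. Both properties pass to extensions of $x$.

An *aggregation* $p$ of CNF-SAT instances $p_1,\dots,p_K$ is their conjunction on disjoint, interleaved sets of variables. The variables of each $p_k$ are numbered in the order in which they occur in $p$. For a partial assignment $z$ of $p$, we write $z^{(k)}$ for the subword belonging to $p_k$.

The *product* of trees $v_1,\dots,v_K$ is the tree
$$(v_1,\dots,v_K)=\{z: z^{(k)}\in v_k\text{ for all }k\}.$$
The first factor that a word leaves decides whether it hits or avoids the product. It hits the product if it leaves that factor at a leaf, and avoids the product otherwise.

## 3 Cost of Aggregation for the Bellman Equation with Value Functions

### 3.1 The Algorithm

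Pinon et al. consider binary value functions that are *monotonic*: they never increase along an assignment. On a fixed instance, such a function is the indicator of a tree, where we include the empty word by convention. Identically zero functions never affect the algorithm, and we discard them. The *optimal* tree has the solutions as its leaves.

Distinct value functions may agree on a given instance. A *prior* is therefore a finite family of trees with positive integer weights. The *factorized* prior $V_1\times\dots\times V_K$ contains one product for each tuple of trees, weighted by the product of their weights.

On a failed assignment $x$, a monotonic function violates the Bellman equation $v(z)=\max\{v(z0),v(z1)\}$, or the terminal condition $v(x)=0$, exactly when $x$ hits its tree. Algorithm 1 of Pinon et al. thus reads as follows.

> **Algorithm 1.** Initially, all trees of the prior are *survivors*. Repeat:
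> 1. Let $W(z)$ be the total weight of the survivors containing $z$.
> 2. Build an *attempt* $x$ bit by bit. At prefix $z$, append $b$ with probability $W(zb)/(W(z0)+W(z1))$. Use a fair coin if the denominator is zero.
> 3. If $x$ is a solution, stop. Otherwise remove all survivors hit by $x$.

We call a survivor *active* while it contains the current prefix. Two facts follow from step 2.

- **(F1)** Every attempt passes through a leaf of the union of the survivors. In particular, it hits some survivor.
- **(F2)** Every word in a survivor is a prefix of the next attempt with positive probability.

**Definition 3.1.** A pair $(p,V)$ is *regular* if $p$ has exactly one solution and $V$ contains the optimal tree. Its *cost* $\tau(p,V)$ is the largest number of attempts, including the successful one, that Algorithm 1 makes with positive probability.

### 3.2 Counterexamples

Theorem 3.6 of Pinon et al. places the first variables of the $K$ sub-problems first and makes five assumptions:

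1. The prior is factorized.
2. Exactly one value of the first variable of each $p_k$ extends to a solution.
3. Each tree of $V_k$ contains exactly one value of that variable.
4. Under $V_k$, the wrong value is at least as likely as the right one.
5. All value functions are monotonic.

We call this the *standard setting*.

**Theorem 3.2.** *There are constants $c,C>0$ with the following property. Let $K\ge2$ and $T\ge C$. Let $p_1,\dots,p_K$ be any instances that each have a unique solution and at least $CKT$ variables. Then there are priors $V_1,\dots,V_K$ and an aggregation $p$ in the standard setting such that:*

1. *each $(p_k,V_k)$ is regular and $\tau(p_k,V_k)\le T$;*
2. *each $V_k$ has total weight at most $2^{CKT^2}$, and its non-optimal trees are recognized by circuits of size polynomial in $KT$;*
3. *with probability at least $1-2^{-cKT}$, Algorithm 1 makes more than $2^{cKT}$ attempts on $p$.*

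For $K=2$ the aggregation can have $n=O(T)$ variables, and the bound is $2^{\Omega(n)}$. No run is longer than $2^n$, since by (F1) no attempt is repeated.

The sub-problems can also be made very easy on average.

**Theorem 3.3.** *For $K=2$, items 1 and 3 of Theorem 3.2 can be achieved in the standard setting with priors under which each sub-problem alone takes at most four attempts in expectation.*

The proofs are in Appendix A. They rest on three ideas.

First, we pair the sub-problems into a *sender* and a *receiver*, and randomly color the pairs $(s,t)$ of $m$-bit words with two colors. An attempt indexed by $s$ avoids a hypothesis $t\ne s$ in the sender or in the receiver, according to the color. Either sub-problem alone exhausts all $2^m$ hypotheses in $O(m)$ attempts. If both use the same $s$, their joint attempt refutes only hypothesis $s$.

Second, the receiver must learn the index drawn by the sender, although neither factor sees the other's variables. We add $O(m)$ heavy *messenger* hypotheses. Each one steers one bit of a codeword of $s$ into the receiver's assignment. The attempt then avoids the messenger, which survives to be used again.

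Third, messengers require a correlated posterior. A few still heavier hypotheses dictate the opening attempts, and these attempts carve the required posterior out of the factorized prior.

### 3.3 Upper Bounds

Let $R(t_1,\dots,t_K)$ be the least $N$ such that every $K$-coloring of the edges of the complete graph on $N$ vertices contains, for some $k$, a clique of size $t_k$ in color $k$.

The *depth-first* variant of Algorithm 1 changes only step 2: it appends $0$ unless $W(z0)=0<W(z1)$.

**Theorem 3.4.** *Let each $(p_k,V_k)$ be regular with cost at most $T_k$. On every aggregation, with the factorized prior:*

1. *Algorithm 1 always makes fewer than $R(T_1+1,\dots,T_K+1)\le K^{T_1+\dots+T_K}$ attempts.*
2. *The depth-first variant makes at most $T_1\cdots T_K$ attempts. This bound is attained for all $T_1,\dots,T_K$.*

The proof is in Appendix B.

**Discussion of Assumptions in Theorem 3.4.** By Theorem 3.3, no bound on Algorithm 1 can depend only on the expected costs of the sub-problems.

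Uniqueness of solutions cannot be dropped either. Let $p_1$ be the clause $x_1$ on $m+1$ variables. Give it the optimal tree and one single-leaf tree for each solution. Let $p_2$ be $y_1\wedge y_2$, with the optimal tree and a tree with leaf $00$ and weight $Q$. The costs are $1$ and $2$. Put $x_1,y_1$ first and $y_2$ last. A failure removes only one of the $2^m$ products of a single-leaf tree with the wrong tree. As $Q\to\infty$, there are $2^m$ failures with probability tending to one.

**Interpretation of Theorems 3.2 and 3.4.** For $K$ sub-problems of large cost $T$, the worst cases are as follows. In the first row, $T$ is measured by the resolution solver itself.

| Algorithm | Attempts on the aggregation |
|---|---|
| Resolution (Pinon et al., Theorem B.2) | at most $KT$ |
| Bellman equation, depth-first | exactly $T^K$ |
| Bellman equation, Bayesian sampling | between $2^{\Omega(KT)}$ and $2^{KT\log_2K}$ |

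Elimination by the Bellman equation accounts for the passage from a sum to a product. The further exponential loss comes from the sampling rule.

## 4 Cost of Aggregation for the Bellman Equation with Universal Value Functions

HER (Andrychowicz et al., 2017) also learns to reach the states that it visits. In Algorithm 2 of Pinon et al., a complete assignment moves to a final state, True or False. Sampling uses the values $v(\cdot,\mathrm{True})$. The Bellman equation is enforced for the target True and for every later state of the attempt.

The *lift* of a tree $v$ is the universal value function $\hat v$ with $\hat v(z,\mathrm{True})=\mathbf 1[z\in v]$ for each word $z$. On all other pairs of states, $\hat v$ equals exact reachability. Lifts are monotonic and satisfy the two additional assumptions of Theorem 4.6 of Pinon et al.

**Corollary 4.1.** *For lifted priors, the bounds on numbers of attempts in Theorems 3.2–3.4 hold for HER.*

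*Proof.* Exact reachability satisfies the Bellman equation, so targets other than True remove nothing. For the target True, the equations on a failed attempt are those of Algorithm 1, because $\hat v(\mathrm{False},\mathrm{True})=0$. The sampling probabilities also agree. Hence the two algorithms generate attempts with the same law. ∎

## 5 Discussion

**Summary.** For a fixed number of regular sub-problems of cost $T$, the worst-case cost of aggregation under Bayesian Bellman learning is $2^{\Theta(T)}$. Two sub-problems suffice to reach it, and state-to-state hindsight does not help.

**Limitations.** When $K$ grows, our exponents differ by a factor of $\log K$, and we do not know which is right. The priors are adversarial constructions, although they consist of small circuits. We make no claim that trained neural networks produce such priors. The exponential dependence on $T$ is specific to the sampling rule, as the depth-first bound shows.

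**Conclusion.** A learner can be efficient on each of two independent tasks, start from independent beliefs about them, and still be exponentially slow on the pair. Guarantees for composite tasks must control the correlations that learning itself creates.

## A Proofs of the Lower Bounds

Throughout, $m$ exceeds a sufficiently large absolute constant, and all implicit constants are absolute. The *elimination process* on a weighted family is Algorithm 1 with every attempt treated as a failure.

### A.1 Slow Elimination

**Lemma A.1.** *Suppose that all trees of a nonempty family have depth at most $\Delta$, where $\Delta\ge1$. Suppose also that each tree is hit by the first attempt with probability at most $\kappa$. Then the elimination process removes every tree within $M$ attempts with probability at most $\Delta\kappa M^2$.*

*Proof.* Only the first $\Delta$ bits of an attempt matter. Let $P$ be their initial law and $W$ the initial weight function. For a subfamily $D$, let $W_D$ be its weight function and $P_D$ the law after removing it. Put
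$$\delta_i(x)=\frac{W_D(x_{\le i})}{W(x_{\le i})},\qquad \nu(D)=\mathbb E_{x\sim P}\sum_{i=1}^{\Delta}\delta_i(x),$$
with $0/0=0$. The function $\nu$ is additive in $D$ and has total mass at most $\Delta$.

Fix $x$ with $P(x)>0$. Removing $D$ multiplies the numerator of its $i$th sampling probability by $1-\delta_i(x)$ and does not increase the denominator. Steps that had denominator zero are unchanged. Hence
$$P_D(x)\ge P(x)\Big(1-\sum_i\delta_i(x)\Big),$$
and the total variation distance between $P$ and $P_D$ is at most $\nu(D)$.

Draw independent attempts from $P$, and let $D_t$ be the subfamily hit by the first $t$ of them. Each tree lies in $D_t$ with probability at most $t\kappa$, so $\mathbb E\,\nu(D_t)\le\Delta t\kappa$. Couple these attempts maximally with the elimination process, one attempt at a time. The first $M$ attempts differ with probability at most $\Delta\kappa M(M-1)/2$. A fixed tree lies in $D_M$ with probability at most $M\kappa$. Adding these bounds proves the lemma. ∎

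### A.2 A Correlated Family

For sets $(X_h)$, call a sequence $(h_i,x_i)$ *triangular* if $x_i\in X_{h_i}$ for all $i$, and $x_i\notin X_{h_j}$ whenever $i<j$. The indices $h_i$ of such a sequence are distinct, and so are its words $x_i$.

**Lemma A.2.** *There are an index set $H$ of size at most $2^{m+1}$, positive integer weights $w(h)$ of total $2^{O(m)}$, and nonempty sets $X_h\subseteq\{0,1\}^m$ and $Y_h\subseteq\{0,1\}^{m'}$ with $m'=O(m)$, such that:*

*(a) every triangular sequence for $(X_h)$ or for $(Y_h)$ has length $O(m)$;*

*(b) in the family of trees with leaves $\{sy:s\in X_h,\ y\in Y_h\}$ and weights $w(h)$, each tree is hit by the first attempt with probability at most $2^{-m/3}$;*

*(c) the prefixes of each $X_h$ and each $Y_h$ are recognized by circuits of size polynomial in $m$.*

*Proof.* **The coloring.** Put $\ell=2m+1$. We need a coloring $\chi:\{0,1\}^m\times\{0,1\}^m\to\{1,2\}$ with two properties:

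- (C1) There is no monochromatic $\ell\times\ell$ submatrix.
- (C2) For each $t$, every word with at least $4m$ extensions in $\{0,1\}^m$ has an extension $s$ with $\chi(s,t)=2$.

We use the first-moment argument of Erdős (1947). Let $\chi$ be one output bit of a random polynomial of degree less than $\ell^2$ over $\mathbb F_{2^{2m}}$. Its entries are uniform and $\ell^2$-wise independent. Property (C1) fails with probability at most $2^{1+2m\ell-\ell^2}=2^{1-\ell}$, and (C2) with probability at most $2^{2m+1-4m}$. Fix a polynomial for which both hold.

**The code.** There are binary linear codes of constant rate that can be encoded, and decoded from a constant fraction of errors, in polynomial time (Spielman, 1996). After padding the message, this gives an absolute integer $\gamma\ge2$ and a linear map $E:\{0,1\}^m\to\{0,1\}^L$, with $L=\gamma m$, whose decoder corrects $m$ errors. We let the decoder return an $m$-bit word on every input.

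Put $J=L+m$ and $\theta=22\gamma$. Set $E(s)_j=0$ for $L<j\le J$.

**The sets.** Read a word $y$ of length $m'=24\theta J$ as $12\theta J$ *rounds*. Each round consists of a data bit followed by a flag bit. A round is in *stage* $j$ if exactly $j-1$ earlier flags equal $1$.

If stage $L+1$ is reached, take the data bit of the first round of each of the stages $1,\dots,L$. Let $\hat s(y)$ be the decoding of these $L$ bits.

The set $H$ contains two kinds of indices.

- A *messenger* is a pair $(j,b)$ with $1\le j\le J$ and $E(s)_j=b$ for some $s$. Its weight is $\theta^{J-j}$, and $X_{(j,b)}=\{s:E(s)_j=b\}$. The set $Y_{(j,b)}$ consists of the words in which every round of stage $j$ equals $(b,0)$.
- A *main index* is a word $t\in\{0,1\}^m$. Its weight is $1$, and $X_t=\{t\}\cup\{s:\chi(s,t)=2\}$. A word $y$ is excluded from $Y_t$ exactly when it has a flag $1$ in stage $L+1$ and satisfies both $\hat s(y)\ne t$ and $\chi(\hat s(y),t)=2$.

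The bounds on $|H|$ and on the total weight are immediate. A prefix of $y$ that has not yet violated the rule for $Y_h$ extends to a member of $Y_h$: complete it with zero flags and, for a messenger $(j,b)$, with data bits $b$.

**Proof of (c).** The last observation handles the sets $Y_h$. For $X_{(j,b)}$, use the linearity of $E$. For $X_t$, use (C2) when the prefix has at least $4m$ extensions, and test all extensions otherwise.

**Proof of (a).** Delete the at most $2J$ messenger terms of a triangular sequence. Suppose that at least $2\ell$ terms remain, with indices $t_1,t_2,\dots$.

For the sets $X_h$, we get $\chi(x_i,t_j)=1$ whenever $i\le\ell<j\le2\ell$. This contradicts (C1).

For the sets $Y_h$, each word $y_i$ with $i\le\ell$ is excluded by some main index. The main indices excluding it are therefore exactly
$$N_i=\{t\ne\hat s(y_i):\chi(\hat s(y_i),t)=2\}.$$
For $i<j\le\ell$ we have $t_j\in N_i\setminus N_j$, so the words $\hat s(y_1),\dots,\hat s(y_\ell)$ are distinct. With $t_{\ell+1},\dots,t_{2\ell}$, they form a submatrix of color $2$. This again contradicts (C1).

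**Proof of (b).** Write the attempt as $sy$. We bound three probabilities.

*The word $s$ is spread out.* Put $\Sigma=\sum_{j=1}^J\theta^{J-j}$. For each $j$, every word of length at most $m$ lies in the tree of at least one messenger $(j,b)$. Its weight $W$ is thus between $\Sigma$ and $2\Sigma+2^m\le3\Sigma$. Each bit value has conditional probability at most $3/4$, and each value of $s$ has probability at most $(3/4)^m$.

*Decoding rarely fails.* At the start of stage $j\le L$, the active messengers are the pairs $(i,E(s)_i)$ with $i\ge j$. Messenger $j$ forbids the wrong data bit. The other active trees have total weight at most
$$\frac{\theta^{J-j}}{\theta-1}+2^m\le\frac4\theta\,\theta^{J-j},$$
since $J-j\ge m$. So the first data bit of the stage is wrong with conditional probability at most $4/\theta$. The probability that $\hat s$ is defined and differs from $s$ is therefore at most
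$$\binom Lm\Big(\frac4\theta\Big)^m\le\Big(\frac{4e\gamma}{\theta}\Big)^m\le2^{-m}.$$

*All stages are usually completed.* Consider a flag in stage $j\le J$, and suppose that no wrong $\hat s$ has been decoded.

The active messengers weigh at most $2\theta^{J-j}$. The active main indices weigh at most $\theta^{J-j}$. For $j\le L+1$, this holds because $2^m\le\theta^{m-1}$. For $j>L+1$, it holds because $s$ is the only active main index: any other $t$ was excluded by $X_t$ if $\chi(s,t)=1$, and by $Y_t$ if $\chi(s,t)=2$.

Some active tree of weight at least $\theta^{J-j-1}$ allows the flag $1$. It is messenger $j+1$ if $j<J$, and the main index $s$ if $j=J$. The flag thus equals $1$ with conditional probability at least $1/(6\theta)$.

Compare the number of such flags with a binomial variable of mean $2J$. By Chernoff's bound, the probability of having no decoding failure and fewer than $J$ such flags is at most $e^{-J/4}\le2^{-m}$.

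If decoding is correct and all $J$ stages are completed, the attempt hits only the main index $s$. Any fixed tree is therefore hit with probability at most $(3/4)^m+2^{1-m}\le2^{-m/3}$. ∎

### A.3 Creating the Correlation

Label the elements of $H$ by distinct words of $m+1$ bits, and put $q=2m+3$. Set $(A_1,B_1)=(\emptyset,H)$. The pairs $(A_i,B_i)$ with $2\le i\le q$ correspond to the choices of a label position and a bit value. The set $A_i$ consists of the indices with that value at that position, and $B_i=H\setminus A_i$. Then
$$\bigcup_{i\le q}A_i\times B_i=\{(h,h'):h\ne h'\}.\tag{1}$$
Also set $A_{q+1}=H$.

Put $r=Km$, $\Lambda=2^r$ and $Z=\sum_hw(h)$. Let $\langle i\rangle$ be the $r$-bit representation of $i$. In the following table, $g$ ranges over the nonzero words of length $r$.

| Family | Tree | Leaves | Weight |
|---|---|---|---|
| Sender | $u_h$ | $g0^{r+1}s$ for $s\in X_h$; $\ 0^r\langle i\rangle0$ for $i\le q+1$ with $h\in A_i$ | $1$ |
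| | $\alpha_0$ | $0^r\langle i\rangle0$ for $1\le i\le q+1$ | $Z\Lambda^{q+1}$ |
| | $\alpha_i$, $1\le i\le q+1$ | $0^r\langle i\rangle$ | $Z\Lambda^{2q+3-i}$ |
| Receiver | $v_h$ | $g0^{2r+1}y$ for $y\in Y_h$; $\ 0^rg\langle i\rangle$ for $i\le q$ with $h\in B_i$ | $w(h)$ |
| | $\beta_i$, $1\le i\le q$ | $0^{2r}$; $\ 0^rg\langle i\rangle$ | $Z\Lambda^{q+2-i}$ |
| | $\beta_{q+1}$ | $0^{2r}$ | $Z\Lambda$ |

The *header* consists of the first $2r+1$ variables of a sender, or the first $3r+1$ variables of a receiver. Its first $r$ variables form the *gate*. The variables of $s$ or $y$ form the *body*.

Put $K'=\lfloor K/2\rfloor$. For $j\le K'$, let $U_{2j-1}$ be a sender family and $U_{2j}$ a receiver family. We call them the $j$th *couple*. If $K$ is odd, let $U_K$ consist of the tree containing only the empty word, with weight $1$.

Order the variables with all headers first and all bodies next, each in order of $k$. Any unused variables come last. A product is *diagonal* if each of its couples has the form $(u_h,v_h)$, where $h$ may depend on the couple.

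**Lemma A.3.** *Run the elimination process on $U_1\times\dots\times U_K$. With probability at least $1-2^{-r/2}$, the survivors after $K'(q+1)$ attempts are exactly the diagonal products.*

*Proof.* We use the following consequence of the sampling rule. Suppose that some active trees all allow the same nonempty set of next bits, and that the other active trees weigh at most $\varepsilon\le1$ times as much. A bit outside that set then has probability at most $\varepsilon$. If the set contains both bits, each has probability at most $2/3$.

**One couple.** Identify $A_i$ and $B_i$ with the corresponding sets of trees $u_h$ and $v_h$. Call attempt $i$ *good* if it removes exactly the survivors among:

- the pairs with sender $\alpha_i$; and
- $(\{\alpha_0\}\cup A_i)\times(\{\beta_i\}\cup B_i)$ if $i\le q$, or $(\{\alpha_0\}\cup A_{q+1})\times\{\beta_1,\dots,\beta_{q+1}\}$ if $i=q+1$.

Suppose that all attempts before the $i$th were good. Every pair with sender $\alpha_i$ survives, and the other survivors weigh at most $2/\Lambda$ times as much. The attempt therefore begins with $0^r\langle i\rangle$, except with probability at most $4r/\Lambda$.

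The next variable belongs to the sender, so every pair with sender $\alpha_i$ is hit. That variable is set to $0$. The active pairs are now the survivors with sender in $\{\alpha_0\}\cup A_i$. These senders are at a leaf, but their next variable comes after the receiver's header.

The pair $(\alpha_0,\beta_i)$ is active and has weight at least $Z^2\Lambda^{q+2}$. The other active pairs with sender $\alpha_0$ weigh at most $2/\Lambda$ times as much, because the pairs $(\alpha_0,\beta_j)$ with $j<i$ are gone. The pairs with a sender $u_h$ weigh at most $2Z^2\Lambda^{q+1}$ in total. We may thus take $\varepsilon=4/\Lambda$.

The receiver consequently follows $\beta_i$ to a leaf, except with probability at most $12r/\Lambda$. For $i\le q$, the tree $\beta_i$ allows every word in the second block of $r$ bits. The leaf $0^{2r}$ is then reached with probability at most $(2/3)^r$.

Outside these events, the receiver writes $0^rg\langle i\rangle$ if $i\le q$, and $0^{2r}$ if $i=q+1$. This word is a leaf of each receiver tree listed in the second item above, and it avoids every other receiver tree. The next variable belongs to the receiver, so all pairs still active are hit and none continues. The attempt is good.

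After $q+1$ good attempts, all pairs containing some $\alpha_i$ or $\beta_i$ with $i\ge1$ are gone. The pairs $(\alpha_0,v_h)$ were removed by the first attempt, since $B_1=H$. By (1), exactly the pairs $(u_h,v_h)$ remain.

**All couples.** When the survivors form a product over couples, $W$ factorizes. As long as some product is active, each couple's bits are then drawn from that couple's own family.

All trees $u_h$ and $v_h$ contain every gate word, because $A_{q+1}=B_1=H$. The gates of a couple that has become diagonal are therefore uniform. If both are nonzero, all its pairs stay active through its headers.

Suppose that the first $j-1$ couples are diagonal. Except with probability $K2^{-r}$, an attempt reaches the headers of couple $j$ with every survivor active, and the analysis above applies. A good attempt removes the listed pairs together with all choices of the other factors, and nothing else. It thus preserves the product structure and leaves the other couples unchanged.

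The couples therefore become diagonal in turn. The total failure probability is at most
$$K'(q+1)\big((16r+K)2^{-r}+(2/3)^r\big)\le2^{-r/2},$$
using $K'(q+1)\le3r$ and $K\le r$. ∎

**Lemma A.4.** *Let $M=\lfloor2^{r/30}\rfloor$. The elimination process on $U_1\times\dots\times U_K$ removes every product within $M$ attempts with probability $O(r^22^{-r/30})$.*

*Proof.* By Lemma A.3, we may start from the diagonal products. An attempt has a zero gate with probability at most $K2^{-r}$. Given that all gates are nonzero, the bodies of the couples are independent, each with the law in Lemma A.2(b). A product is then hit exactly when each couple's body lies in the corresponding set $X_h\times Y_h$.

Since $K'\ge K/3$, each product is hit with probability at most
$$K2^{-r}+2^{-mK'/3}\le2^{-r/10}.$$
The products have depth $O(Kr)=O(r^2)$. Apply Lemma A.1. ∎

### A.4 Proof of Theorem 3.2

Let $b_k$ be the wrong value of the first variable of $p_k$. To form $V_k$, prefix every leaf of every tree in $U_k$ by $b_k$, multiply the weights by $2^m$, and add the optimal tree with weight $1$. Place the $K$ first variables first, followed by the order of Section A.3. This is the standard setting, and each $(p_k,V_k)$ is regular.

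**Each sub-problem is easy.** Consider any run on $p_k$ alone. By (F1), every failure removes a tree. We divide the failures into three groups.

- At most $q+2$ remove a tree $\alpha_i$ or $\beta_i$.
- At most $q+1$ remove a tree $u_h$ or $v_h$ through a zero gate. Indeed, such an attempt removes all survivors of some $A_i$ or $B_i$.
- Each remaining failure removes a tree $u_h$ or $v_h$ through a nonzero gate. It then removes every such tree whose set contains the body word. Recording this word and one removed index gives a triangular sequence, which has length $O(m)$ by Lemma A.2(a).

The unpaired sub-problem, if there is one, has at most one failure. Hence $\tau(p_k,V_k)\le C'm$ for an absolute constant $C'$. Choosing $m=\lfloor T/C'\rfloor$ proves item 1.

The construction uses $O(Km)$ variables of each instance, and each prior has total weight $2^{O(Km^2)}$. The table and Lemma A.2(c) give the circuits. This proves item 2.

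**The aggregation is hard.** Each product contains exactly one word of length $K$. The first $K$ bits of an attempt therefore equal a given word with probability equal to its share of the surviving weight. Moreover, the attempt can hit only products containing that word.

It follows that the attempts beginning with $b_1\cdots b_K$ form a run of the elimination process on $U_1\times\dots\times U_K$, unaffected by the other attempts. While any of these products survives, the total weight is at least $2^{Km}=2^r$. Only the optimal product, of weight $1$, contains the correct first $K$ bits. Each attempt then succeeds with probability at most $2^{-r}$.

By Lemma A.4, success within $M$ attempts has probability at most
$$O(r^22^{-r/30})+M2^{-r}\le2^{-r/40}.$$
Since $r=\Theta(KT)$, item 3 follows. ∎

### A.5 Proof of Theorem 3.3

Here $r=2m$. We modify $U_1$ and $U_2$, and then form the priors as in Section A.4.

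Give each family a *preamble* of $r+1$ new variables. Replace each old tree by the tree of the same weight whose leaves are $0^r1$ and the words $g0z$. Here $g$ ranges over $\{0,1\}^r\setminus\{0^r,1^r\}$, and $z$ ranges over the old leaves. We still call these trees old. Add three trees:

- $\eta_1$, with leaf $1^r$ and weight $Q^3$;
- $\eta_2$, with leaf $0^r$ and weight $Q^2$;
- $\eta_3$, with leaves $1^r0$ and $0^r0$, and weight $Q$.

The sender's preamble precedes the receiver's, and both precede the headers. Choose $Q$ sufficiently large for the receiver, and then sufficiently large for the sender. The number of trees does not depend on these choices. The total probability of departing from the heaviest active trees in the steps described below can therefore be made arbitrarily small.

**Each sub-problem alone.** The first attempt has preamble $1^r0$ and removes $\eta_1$ and $\eta_3$. The second has preamble $0^r1$ and removes $\eta_2$ and all old trees. The third succeeds.

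In every run, the count in Section A.4 increases by at most four: three failures for the new trees and one through $0^r1$. The cost is thus still $O(m)$, and the expectation is at most four for large $Q$.

**The aggregation.** Consider the elimination process. Its first attempt has sender preamble $1^r0$ and removes all pairs with sender $\eta_1$. The receiver's preamble is written before the sender's next variable, and it avoids at least one of the receiver's trees $\eta_1,\eta_2$. Some pair with sender $\eta_3$ therefore survives.

The second attempt follows the sender's $\eta_2$ to $0^r$ and removes all its pairs. A surviving pair with sender $\eta_3$ then dictates the bit $0$.

From then on, while some pair with sender $\eta_3$ survives, the sender's preamble is $0^r0$ or $1^r0$. Both words avoid all old sender trees. By (F1), after $O(2^m)$ attempts the survivors are exactly the pairs with an old sender.

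The same argument now removes the new receiver trees. This time it is the sender's header that precedes the receiver's next variable, and it avoids at least one of $\alpha_1,\alpha_2$. After another $O(2^m)$ attempts, exactly the pairs of old trees remain. The process then continues as in Lemma A.4.

The only further exception is that a family containing only old trees may draw the preamble $0^r1$. This has probability $2^{-r}$ per family and attempt. It adds $O((2^m+M)2^{-r})=O(2^{-r/2})$ to the failure probability. The last part of Section A.4 now applies unchanged. ∎

## B Proofs of the Upper Bounds

**Lemma B.1.** *Let $(p,V)$ be regular. Let $u_1,\dots,u_N\in V$, and let $y_i$ be a leaf of $u_i$ that avoids $u_j$ for every $j>i$. Then $N\le\tau(p,V)$.*

*Proof.* For $i<j$, the word $y_i$ is not a prefix of $y_j$, since it does not lie in $u_j$. Nor is $y_j$ a prefix of $y_i$, since $y_i$ does not hit $u_j$. Hence at most one $y_i$ is a prefix of the unique solution. Delete that term, if it exists.

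By (F2) and induction, with positive probability the successive attempts extend the remaining words in order. Indeed, each such attempt fails and avoids all later trees. This run has at least $N-1$ failures, and thus at least $N$ attempts. ∎

*Proof of Theorem 3.4.* Consider a run $x_1,\dots,x_N$ of either algorithm. The optimal product is never removed, and (F1) also holds for the depth-first rule. Let $z_t$ be the prefix of $x_t$ that is a leaf of the union of the current survivors. Choose a survivor $v_t=(v_{t,1},\dots,v_{t,K})$ containing $z_t$. Then $z_t$ is a leaf of $v_t$.

We first show that
$$z_s\text{ avoids }v_t\quad\text{for all }s<t.\tag{2}$$
The tree $v_t$ survives attempt $s$, so $z_s$ does not hit it. If $z_s$ belonged to $v_t$, it would be a leaf of $v_t$, because it is a leaf of the union. Hence $z_s\notin v_t$, which proves (2).

**Item 1.** For $s<t$, color the edge $\{s,t\}$ by the index $k$ of the first factor of $v_t$ that $z_s$ leaves. By (2), the word $z_s^{(k)}$ avoids $v_{t,k}$.

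Consider a clique of color $k$. For each vertex $t$ in it, extend $z_t^{(k)}$ to a leaf of $v_{t,k}$. Avoidance passes to extensions, so Lemma B.1 bounds the size of the clique by $T_k$. Therefore
$$N<R(T_1+1,\dots,T_K+1)\le\frac{(T_1+\dots+T_K)!}{T_1!\cdots T_K!}\le K^{T_1+\dots+T_K}.$$
The middle inequality is the classical bound of Greenwood and Gleason (1955).

**Item 2.** Take the lexicographically first leaf of each tree in $V_k$. Let $F_k$ be the set of those that are maximal under the prefix order.

List $F_k$ lexicographically as $y_1,y_2,\dots$, where $y_j$ is the first leaf of a tree $u_j\in V_k$. For $i<j$, there is a word $z$ such that $y_i$ extends $z0$ and $y_j$ extends $z1$. As $y_j$ is the first leaf of $u_j$, we have $z0\notin u_j$. Thus $y_i$ avoids $u_j$, and Lemma B.1 gives $|F_k|\le T_k$.

The depth-first rule writes $1$ only when no active tree allows $0$. Each $z_t^{(k)}$ is therefore a prefix of the first leaf of $v_{t,k}$, and hence of a member of $F_k$. Choosing such members assigns to $t$ a tuple in $F_1\times\dots\times F_K$.

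If $s<t$ received the same tuple, then $z_s$ and $z_t$ would be comparable under the prefix order. This contradicts (2), since $z_t$ is a leaf of $v_t$. Hence $N\le T_1\cdots T_K$.

For equality, let $V_k$ consist of $T_k$ distinct single-leaf trees whose leaves are complete assignments, with the solution lexicographically last. Its cost is $T_k$. On the aggregation, the depth-first rule visits the $T_1\cdots T_K$ products in lexicographic order. Each failure removes only one product, and the solution comes last. ∎
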